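# How Much of the Estimation Error of a Kernel Density Estimator Can Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator on $\mathbb{R}^K$, with kernel $k$ and non-random bandwidth $h$, has integrated variance up to $V=\|k\|^2/(nh^K)$. We study the largest fraction $\gamma_{n,K}$ of $V$ by which another estimator can lower the mean integrated square error at every square integrable density at once. For the Gaussian kernel, linear shrinkage towards a fixed target with a non-random weight secures no positive fraction. Yet, for $n\ge2$, an explicit nonlinear estimator gives $\gamma_{n,K}\ge 1-4\exp(-cKn^{-2/K})$. Hence, asymptotically all of the estimation error can be removed when $n^{2/K}=o(K)$. In each fixed dimension, the exact order of $\gamma_{n,K}$ for the Gaussian kernel is $n^{-2/(K+2)}$, and a gain of this order is available for every kernel that is a symmetric, square integrable density. The Gaussian upper bound also gives $\gamma_{n,K}\to0$ when $n\to\infty$ and $\ln n\ge CK^2$. The range between the two growth conditions is left open.

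**Key words:** Admissibility, Integrated Square Error, Kolmogorov Asymptotics, Least Favourable Prior, Shrinkage.

**Mathematics Subject Classifications:** 62G07, 62C15, 62C20.

## 1 Introduction

Let $\hat f_n$ be a kernel estimator of a density $f$ on $\mathbb{R}^K$, computed from $n$ independent observations. Its mean integrated square error (MISE) is a squared bias plus an integrated variance. The supremum of the latter over $f$ is $V=\|k\|^2/(nh^K)$, which we call the estimation error. When $K$ is large, $V$ need not be small.

Sancetta (2012) proposes to reduce this error by shrinking $\hat f_n$ towards a parametric model. He does not require consistency, lets $K$ grow with $n$, and assumes little more than square integrability of $f$. His theorem bounds the loss of the shrunk estimator by that of an oracle plus a positive remainder. It leaves open whether any part of the estimation error is certain to disappear, since a fall in variance at one density may be paid for with bias at another.

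This paper asks how much can be removed with certainty. Let $\gamma_{n,K}V$ be the largest reduction of MISE that one estimator can guarantee at all square integrable densities. For the Gaussian kernel, a non-random bandwidth and $n\ge 2$, we prove

$$\gamma_{n,K}\to1\ \text{ if } n^{2/K}=o(K),\qquad\qquad \gamma_{n,K}\asymp n^{-2/(K+2)}\ \text{ if $K$ is fixed and } n\to\infty .$$

The first regime includes every sample size that is at most exponential in $K$. There, an estimator based on $n$ observations does as well, up to $o(V)$ and for every $f$, as the kernel estimator would do with the same bandwidth and an infinite sample. The second statement combines a construction with a bound that applies to all estimators.

Earlier combinations of parametric and kernel estimators are due to Olkin and Spiegelman (1987) and Hjort and Glad (1995), among others. Oracle inequalities for aggregation (Rigollet and Tsybakov, 2007) and for kernel mean shrinkage (Muandet et al., 2016) also carry a positive remainder. Biroli and Mézard (2024) describe the kernel estimator itself when $\ln n/K$ is fixed.

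The closest work is decision theoretic. Watson and Leadbetter (1963) find the best kernel for a given density. Cline (1988) studies admissibility within the class of kernel estimators, and improves kernels whose Fourier transform leaves $[0,1]$. That argument does not apply to the Gaussian kernel. Linear smoothers are often admissible in Gaussian models (Mandelbaum, 1984), whereas only very special linear estimators of a Poisson mean are limits of Bayes rules (Brown and Farrell, 1985). The latter result suggests that some improvement on $\hat f_n$ should exist. Our subject is its size, which these papers do not address.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb{R}^K)$, $*$ is convolution, and $\mathbb{P}_n$ is the empirical measure. The Fourier transform is $\mathcal F$, and $\varphi=\mathcal Ff$, $\lambda=\mathcal Fk$, $d\mu=(2\pi)^{-K}dt$.

## 2 Removing the Estimation Error

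The following conditions are in force throughout.

**Condition 1** *$X_1,\dots,X_n$ are independent with common density $f\in L_2(\mathbb{R}^K)$.*

**Condition 2** *The kernel $k$ is a symmetric probability density with $\kappa:=\|k\|^2<\infty$. The bandwidth $h>0$ is not random, but may depend on $n$ and $K$.*

Put $k_h=h^{-K}k(\cdot/h)$, $\hat f_n=k_h*\mathbb{P}_n$ and $V=\kappa/(nh^K)$. For an estimator $u$ with values in $L_2$, let

$$R(u,f)=\mathbb{E}\|u-f\|^2,\qquad \Pi(u)=\|f\|^2-R(u,f)=2\mathbb{E}\langle u,f\rangle-\mathbb{E}\|u\|^2 .$$

The functional $\Pi$ is concave. Expanding the square,

$$R(\hat f_n,f)=\|f\|^2-2\langle k_h*f,f\rangle+V+(1-1/n)\|k_h*f\|^2. \tag{1}$$

The object of interest is

$$\gamma_{n,K}:=\frac1V\,\sup_{u}\ \inf_{f}\ \big[R(\hat f_n,f)-R(u,f)\big],$$

where $u$ ranges over all estimators and $f$ over all square integrable densities. By rescaling, $\gamma_{n,K}$ does not depend on $h$. It lies in $[0,1]$, because $u=\hat f_n$ is allowed and $R(\hat f_n,f)\to V$ as $\|f\|\to0$.

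**Remark 1** *Requiring $u$ to be a density does not change $\gamma_{n,K}$ (cf. Glad et al., 2003). Projection on the closed convex set $\{g\ge0,\int g\le1\}$ cannot increase the loss. Spreading the missing mass according to a density bounded by $\epsilon$ then costs at most $3\epsilon$.*

Linear shrinkage guarantees no gain, even if the weight is chosen with knowledge of $f$.

**Proposition 1** *Let $k$ be the standard Gaussian density. For any fixed $g,\ell\in L_2$,*

$$\inf_f\sup_{\alpha\in[0,1]}\big[R(\hat f_n,f)-R(\alpha g+(1-\alpha)\,\ell*\mathbb{P}_n,f)\big]\le0 .$$

**Proof.** Take $h=1$. As in Watson and Leadbetter (1963),

$$\Pi(\ell*\mathbb{P}_n)=\int\Big[2\,\mathrm{Re}(\mathcal F\ell)\,|\varphi|^2-|\mathcal F\ell|^2\,\frac{1+(n-1)|\varphi|^2}{n}\Big]d\mu . \tag{2}$$

The function $\varphi=\lambda^{1/2}(n-(n-1)\lambda)^{-1/2}$ is the characteristic function of a negative binomial mixture of the laws $N(0,(j+\frac12)I)$, $j\ge0$. For this density, (2) is maximised over all kernels by $\ell=k$. The same holds for its translates. As the translation goes to infinity, $\langle g,f\rangle$ and $\langle g,\ell*f\rangle$ tend to zero. Hence, the term $\alpha g$ adds $\alpha^2\|g\|^2+o(1)$ to the risk, uniformly in $\alpha$. ■

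We now define a nonlinear estimator for the Gaussian kernel and $h=1$. Other bandwidths are obtained by rescaling. Let

$$\Delta=Kn^{-2/K},\qquad \beta=\exp(10^{-4}\Delta),\qquad M=17\beta^6,\qquad T=2\ln(2M).$$

Split the kernel along the shell $A=\{x:3K/7\le|x|^2\le4K/7\}$, by writing $\bar k=k1_A$ and $r=k-\bar k$. Let $\nu(x)$ be the number of indices $i$ with $x-X_i\in A$, and put

$$W(x)=\frac{1}{\nu(x)\vee 1}\sum_{i\ne j}\bar k(x-X_i)\,\bar k(x-X_j).$$

Define the real kernel $\ell$ by $\mathcal F\ell(t)=M|\mathcal Fr(t)|\,1\{|t|^2\ge T\}$. The estimator is

$$\tilde f_n=\frac{2\beta^3}{n\kappa}\,W+\frac12\,\ell*\mathbb{P}_n. \tag{3}$$

**Theorem 1** *Let $k$ be the standard Gaussian density, $n\ge2$ and $\beta\ge4$. For every square integrable density $f$,*

$$R(\tilde f_n,f)\le\|f\|^2-\frac\beta2\langle k_h*f,f\rangle+\frac2\beta V. \tag{4}$$

*In particular,*

$$R(\tilde f_n,f)\le\|k_h*f-f\|^2+\frac2\beta V\qquad\text{and}\qquad R(\tilde f_n,f)\le R(\hat f_n,f)-\Big(1-\frac2\beta\Big)V .$$

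*Consequently, for this kernel, $\gamma_{n,K}\ge1-4\exp(-10^{-4}Kn^{-2/K})$ for all $n\ge2$ and $K\ge1$.*

**Example 1** *Sancetta (2012) illustrates inconsistency with $K=2\ln n-4$. Then $\Delta/K\to1/e$, so $1-\gamma_{n,K}$ tends to zero at least as fast as a power of $n$.*

The next two theorems determine what remains possible when $n$ is large relative to $K$.

**Theorem 2** *Fix $K\ge1$ and any kernel as in Condition 2. There are $c>0$ and $n_0$, depending only on $K$ and $k$, such that $\gamma_{n,K}\ge c\,n^{-2/(K+2)}$ for $n\ge n_0$.*

**Theorem 3** *Let $k$ be the standard Gaussian density. There is an absolute constant $C$ such that $\gamma_{n,K}\le C^Kn^{-2/(K+2)}$ for all $n\geq 1$ and $K\geq 1$.*

Thus, for the Gaussian kernel and fixed $K$, the largest guaranteed reduction of MISE has exact order $h^{-K}n^{-(K+4)/(K+2)}$.

## 3 Discussion

Theorem 1 also applies to the estimation error that is left after shrinking towards a parametric fit.

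**Corollary 1** *In the setting of Theorem 1, suppose $\beta\ge8$. Let $\hat\alpha\in[0,1]$ be any random weight, and let $\hat g\ge0$ be any estimator with $\mathbb{E}\|\hat g\|^2<\infty$. Then*

$$R\Big(\hat\alpha\hat g+\frac4\beta\tilde f_n,f\Big)\le R\big(\hat\alpha\hat g+(1-\hat\alpha)\hat f_n,f\big)-V\,\mathbb{E}(1-\hat\alpha)^2+\frac{8V}{\beta^2}+\frac8\beta\,\mathbb{E}\|\hat\alpha\hat g\|^2 .$$

**Proof.** Let $y=\hat\alpha\hat g$, $w=4/\beta$ and $s=\langle k_h*f,f\rangle$. By concavity and (4),

$$\Pi(y+w\tilde f_n)\ge(1-w)\,\Pi\Big(\frac y{1-w}\Big)+w\,\Pi(\tilde f_n)\ge\Pi(y)-2w\,\mathbb{E}\|y\|^2+2s-\frac{8V}{\beta^2}.$$

On the other hand, $y$ and $\hat f_n$ are nonnegative and $\|\hat f_n\|^2\ge V$. Therefore, $\Pi(y+(1-\hat\alpha)\hat f_n)\le\Pi(y)+2s-V\,\mathbb{E}(1-\hat\alpha)^2$. ■

The quantity $\Delta$ is the right one for (4). Take $h=1$ and let $f$ be the $N(0,n^{2/K}I)$ density. Then $\|f\|^2=V$ and $\langle k*f,f\rangle\ge Ve^{-\Delta/4}$. As risks are nonnegative, no estimator can satisfy (4) with a value of $\beta$ above $4e^{\Delta/4}$.

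The regime $\Delta\to\infty$ is one of inconsistency. Indeed, (1) and the nonnegativity of the right side of (4) give

$$R(\hat f_n,f)\ge(1-4/\beta)\|f\|^2+(1-8/\beta^2)V .$$

Our gains are measured against $V$, which may be a small part of this risk. Discarding the kernel estimator altogether does not deliver them, as Proposition 1 shows with $g=\ell=0$.

The exponent in Theorems 2 and 3 has an informal explanation. Suppose that $h=1$ and that the data occupy a cube of side $L$. A bias correction then gains about $L^{-K-4}$. A quadratic correction, which exploits the third moments of the sampling noise, gains about $L^K/n^2$. The larger of the two is smallest at $L=n^{1/(K+2)}$. The prior in the proof of Theorem 3 lives at this scale.

## 4 Further Remarks

For the Gaussian kernel, Theorem 1 gives $\gamma_{n,K}\to1$ for $\ln n$ almost as large as $\frac12K\ln K$. Theorem 3 gives $\gamma_{n,K}\to0$ when $n\to\infty$ and $\ln n$ exceeds a large multiple of $K^2$. We have not located the transition between these two ranges.

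The constants have not been optimised. Theorem 1 is informative only for $K$ above $10^4$, so (3) shows what is possible and is not a practical proposal. Data-driven bandwidths are not covered, and the matching upper bound is proved only for the Gaussian kernel.

## 5 Proofs of the Theorems

We take $h=1$. Notation introduced in a subsection is local to it.

### 5.1 Proof of Theorem 1

Write $Q(a)=\langle a*f,f\rangle$ and $\varepsilon=2e^{-K/392}$. The standard bound $\Pr(|\chi^2_K-K|\ge tK)\le2e^{-Kt^2/8}$, valid for $0<t<1$, gives $\Pr(|\chi_K^2-K|\ge K/7)\le\varepsilon$. Since $4\le\beta\le e^{K/10^4}$,

$$2M\le\beta^9,\qquad M^2\varepsilon\le1/\beta,\qquad M\varepsilon\le1/2. \tag{5}$$

The first lemma says that the shell carries nearly all the square norm of $k$, while two steps in the shell rarely add up to a third.

**Lemma 1** *We have $k\ge\kappa$ on $A$, and*

$$\|r\|^2\le\varepsilon\kappa,\qquad\int\bar k\le\varepsilon,\qquad\bar k^2*\bar k^2\le\kappa^2(r+\varepsilon\bar k).$$

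**Proof.** Here $\kappa=(4\pi)^{-K/2}$, and the first claim follows from $2/7<\frac12\ln2$. The function $k^2/\kappa$ is the $N(0,I/2)$ density, so $\|r\|^2=\kappa\Pr(|\chi_K^2-K|>K/7)$. Also, $\int\bar k\le\Pr(\chi^2_K\le4K/7)$.

For the last claim, let $Y\sim N(0,I/4)$. Completing the square,

$$\bar k^2*\bar k^2(x)=\kappa^2k(x)\Pr(x/2+Y\in A,\ x/2-Y\in A).$$

On this event, $|x|^2/4+|Y|^2\ge3K/7$. If also $x\in A$, then $4|Y|^2\ge8K/7$, which has probability at most $\varepsilon$. ■

**Lemma 2** *The estimator $u_1=4\beta^3W/(n\kappa)$ satisfies $\Pi(u_1)\ge\beta Q(\bar k)-16\beta^6Q(r)-2V/\beta$.*

**Proof.** Fix $x$ and let $\xi_i=\bar k(x-X_i)$, $p=\Pr(\xi_1>0)$ and $m=n\,\bar k*f(x)$. If $p>0$, put $a=\mathbb{E}(\xi_1\mid\xi_1>0)$. Then $a\ge\kappa$, $m=npa$ and $\mathbb{E}(W\mid\nu)=a^2(\nu-1)_+$.

With $y=np$, we have $\mathbb{E}(\nu-1)_+=y-1+(1-y/n)^n$. For $y\le2$ this is at least $y^2/4$, because $n\ge2$ implies $(1-y/n)^n\ge(1-y/2)^2$. For $y>2$ it is at least $y/2$. Hence, also when $p=0$,

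$$4\,\mathbb{E}W(x)\ge\min(m^2,\kappa m)\ge\tau(m-\tau)\qquad\text{for }0<\tau\le\kappa .$$

Take $\tau=\kappa/\beta^2$ and integrate against $f$. This gives $\mathbb{E}\langle u_1,f\rangle\ge\beta Q(\bar k)-V/\beta$.

The sum defining $W$ has at most $\nu^2$ nonzero terms, so $W^2\le\sum_{i\ne j}\xi_i^2\xi_j^2$. By Lemma 1,

$$\mathbb{E}\|u_1\|^2\le16\beta^6\kappa^{-2}\|\bar k^2*f\|^2=16\beta^6\kappa^{-2}Q(\bar k^2*\bar k^2)\le16\beta^6\big[Q(r)+\varepsilon Q(\bar k)\big].$$

Finally, $16\beta^6\varepsilon\le\beta$ by (5). ■

The term in $Q(r)$ is recovered by the linear part of the estimator.

**Lemma 3** *The estimator $u_2=\ell*\mathbb{P}_n$ satisfies $\Pi(u_2)\ge MQ(r)-2V/\beta$.*

**Proof.** For $|t|^2\ge T$, Lemma 1 and (5) give $|\mathcal Fr|\le\lambda+\varepsilon\le1/M$. Thus $0\le\mathcal F\ell\le1$. By (2), and because $|\varphi|$ and $|\mathcal Fr|$ are at most one,

$$\Pi(u_2)\ge\int\mathcal F\ell\,|\varphi|^2d\mu-\frac{M^2\|r\|^2}{n}\ge MQ(r)-M\mu\{|t|^2<T\}-M^2\varepsilon V .$$

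A ball of squared radius $T$ has volume at most $(2\pi eT/K)^{K/2}$, and $T\le18\cdot10^{-4}\Delta$. Therefore,

$$\mu\{|t|^2<T\}\le V(2eT/\Delta)^{K/2}\le Ve^{-2K}\le V/(M\beta).$$

The result follows from (5). ■

**Proof of Theorem 1.** We have $\tilde f_n=(u_1+u_2)/2$, $M-16\beta^6\ge\beta$ and $Q(r)\ge0$. Concavity and Lemmata 2 and 3 give $\Pi(\tilde f_n)\ge\frac\beta2Q(k)-2V/\beta$, which is (4). The next two inequalities follow from $\beta\ge4$, $Q(k)\ge0$ and (1). They imply the bound on $\gamma_{n,K}$ when $\beta\ge4$, and that bound is trivial otherwise. ■

### 5.2 Proof of Theorem 2

In this subsection, constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K$ and $k$. A prime denotes $\partial/\partial x_1$, and $a^-(x)=a(-x)$.

**Lemma 4** *There is a real $\zeta\in C_c^\infty(\mathbb{R}^K)$ with $\int(k*\zeta)^2\zeta'=1$.*

**Proof.** The expression is cubic in $\zeta$, so it suffices to show that it is not identically zero. Suppose it were. By polarisation and continuity, its symmetric trilinear form would vanish on Schwartz functions. Its Fourier symbol would then vanish:

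$$s_1\lambda(t)\lambda(v)+t_1\lambda(s)\lambda(v)+v_1\lambda(s)\lambda(t)=0\qquad\text{whenever }s+t+v=0 .$$

Taking $s=t$ gives $\lambda(2t)=\lambda(t)$ whenever $t_1\lambda(t)\ne0$. Iterating this contradicts the Riemann–Lebesgue lemma. ■

Let $N=n\mathbb{P}_n$. For a correction $U$, define the concave functional

$$G(U)=n^2\big[R(\hat f_n,f)-R(\hat f_n+U/n,f)\big]=2\mathbb{E}\langle U,nf-k*N\rangle-\mathbb{E}\|U\|^2 .$$

Put $z=\zeta-k*\zeta$, $Z=z*N$ and $\bar Z=\mathbb{E}Z$. For a function $a$, let $\xi_a=a*N-n\,a*f$. Then

$$\zeta*(nf-k*N)=Z-\xi_\zeta,\qquad\zeta'*(nf-k*N)=Z'-\xi_{\zeta'} . \tag{6}$$

The function $\omega=|\zeta|+|\zeta'|+|z|$ is bounded and integrable. Let $\Omega=n\,\omega*f$. For $1/n\le\delta\le1$, define

$$\rho(s)=\min(\delta^2s^4,s^2),\qquad J=\mathbb{E}\int\rho(Z),\qquad D=\delta^2(\|\Omega\|^2+n).$$

Both $J$ and $D$ are finite. If $|a|\lesssim\omega$, independence gives $\mathbb{E}\xi_a^4\lesssim\Omega^2+\Omega$, and so

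$$\delta^2\int\mathbb{E}\xi_a^4\lesssim D. \tag{7}$$

We use three corrections. The first produces the gain, and the other two pay for its errors. Let $\Upsilon(s)=(|s|-1/\delta)_+$, and let $\Phi(s)=s^2-\Upsilon(s)^2$, which is Huber's function. Then $\Upsilon^2\le\rho\le\delta^2\Phi^2\le4\rho$. As $\Phi^2$ is convex, $\int\rho(\bar Z)\le4J$.

**Lemma 5** *Let $w=2z\zeta'$ and $U_1=\delta\big[(\zeta')^-*\Phi(Z)+\zeta^-*w*N\big]$. Then $G(U_1)\ge2\delta n-C_1(J+D)$.*

**Proof.** By Young's inequality, $\mathbb{E}\|U_1\|^2\lesssim J+D$. The function $\Phi(Z)Z'$ is integrable and is the derivative of an integrable function, so its integral is zero. Hence, by (6),

$$\delta^{-1}\langle U_1,nf-k*N\rangle=\int\Upsilon(Z)^2\xi_{\zeta'}-\int Z^2\xi_{\zeta'}+\int(w*N)(Z-\xi_\zeta). \tag{8}$$

Since $\mathbb{E}\xi_{\zeta'}=0$, we may subtract $\Upsilon(\bar Z)^2$ in the first term. As $\Upsilon$ is 1-Lipschitz,

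$$\delta\,\big|\mathbb{E}\Upsilon(Z)^2\xi_{\zeta'}\big|\le\mathbb{E}\big[(\Upsilon(Z)+\Upsilon(\bar Z))\,\delta|\xi_z\xi_{\zeta'}|\big].$$

By (7), the integral of the right side is $O(J+D)$.

For the other two terms, write $Z=\bar Z+\xi_z$. The second and third central moments of sums of independent variables give, pointwise,

$$\begin{aligned}
\mathbb{E}Z^2\xi_{\zeta'}&=n\bar Z\,(w*f)-2\bar Z^2(\zeta'*f)+n\,(z^2\zeta')*f+O(\Omega^2/n),\\
\mathbb{E}(w*N)(Z-\xi_\zeta)&=n\bar Z\,(w*f)+n\,(w(z-\zeta))*f+O(\Omega^2/n).
\end{aligned}$$

The first terms cancel in (8). The remainders contribute $O(D)$ after multiplication by $\delta$ and integration, because $1/n\le\delta$.

Next, $\delta\bar Z^2|\zeta'*f|\lesssim\rho(\bar Z)+\Omega^2/n^2$. Where $|\bar Z|\le1/\delta$ this follows from $ab\le a^2+b^2$, and elsewhere from the boundedness of $\zeta'$. So this term contributes $O(J+D)$.

What is left integrates to a quantity that does not depend on $f$:

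$$n\int\big[w(z-\zeta)-z^2\zeta'\big]=n\int\big[(k*\zeta)^2-\zeta^2\big]\zeta'=n .$$

This proves the lemma. ■

**Lemma 6** *Let $\chi(s)=s\min(1,\delta^2s^2)$, $c_2=(2\int|\zeta|)^{-2}$ and $U_2=2c_2\,\zeta^-*\chi(Z)$. Then $G(U_2)\ge c_2J-C_2D$.*

**Proof.** As $\chi^2\le\rho$, Young's inequality gives $\mathbb{E}\|U_2\|^2\le c_2J$. Separating the cases $|\xi_\zeta|\le|Z|/2$ and $|\xi_\zeta|>|Z|/2$,

$$\chi(Z)(Z-\xi_\zeta)\ge\tfrac12\rho(Z)-8\delta^2\xi_\zeta^4 .$$

Now apply (6) and (7). ■

The third correction uses the frequency splitting of Nash (1958).

**Lemma 7** *Let $c_3=(\int\omega)^{-2}$, and let $U_3=a*N$, where*

$$\mathcal Fa=m:=\frac{c_3\delta^2|\mathcal F\omega|^2}{1-\lambda}\,1\{1-\lambda\ge\delta\}.$$

*If $\delta$ is below a constant, then $G(U_3)\ge c_3D-C_3(\delta^{4/3}n+\delta^{2+K/2}n^2)$.*

**Proof.** We have $\mathbb{E}|\mathcal FN|^2=n^2|\varphi|^2+n(1-|\varphi|^2)$ and $0\le m\le\min(1,1-\lambda)$. Hence,

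$$G(U_3)\ge n^2\int m(1-\lambda)|\varphi|^2d\mu-3n\int m\,d\mu\ge c_3\delta^2\|\Omega\|^2-\delta^2n^2\mu\{1-\lambda<\delta\}-3n\int m\,d\mu .$$

Since $k$ is a symmetric density, $1-\lambda(t)\gtrsim\min(|t|^2,1)$. For small $\delta$, this gives $\mu\{1-\lambda<\delta\}\lesssim\delta^{K/2}$. As $\mathcal F\omega$ is bounded and square integrable, it also gives

$$\int m\,d\mu\le c_3\delta^{4/3}\int|\mathcal F\omega|^2(1-\lambda)^{-1/3}d\mu\lesssim\delta^{4/3}.$$

The term $\delta^2n$ in $D$ is absorbed by $\delta^{4/3}n$. ■

**Proof of Theorem 2.** Let $U$ be the convex combination of $U_1,U_2,U_3$ with weights proportional to $1$, $C_1/c_2$ and $C_1(1+C_2/c_2)/c_3$. The terms in $J$ and $D$ cancel. By concavity, for every $f$,

$$G(U)\ge c\,\delta n\,\big(1-C\delta^{1/3}-C\delta^{1+K/2}n\big).$$

Take $\delta=\epsilon n^{-2/(K+2)}$, with a constant $\epsilon$ so small that Lemma 7 applies and the bracket exceeds $1/2$. For large $n$, we have $\delta\ge1/n$. Then $\hat f_n+U/n$ lowers the risk by at least $c\delta/(2n)=c\delta V/(2\kappa)$. ■

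### 5.3 Proof of Theorem 3

Write $X=(X_1,\dots,X_n)$. Under any prior with $\mathbb{E}\|f\|^2<\infty$, the Bayes risk of $\hat f_n$ exceeds the smallest Bayes risk by $\mathbb{E}\|\mathbb{E}(f\mid X)-\hat f_n\|^2$. Therefore,

$$\gamma_{n,K}V\le\mathbb{E}\|\mathbb{E}(f\mid X)-\hat f_n\|^2. \tag{9}$$

We take $f$ proportional to the square of a Gaussian field, as in permanental processes (McCullagh and Møller, 2006). We then integrate by parts in the prior, as in the van Trees inequality (Gill and Levit, 1995). Below, $\preceq$ denotes inequality up to a factor $C^K$ with $C$ absolute.

Let $L=n^{1/(K+2)}$ and $B=[0,L]^K$, and let $\|\cdot\|_B$ be the norm of $L_2(B)$. For $j\in\{1,2,\dots\}^K$, put

$$t_j=\frac{\pi j}{L},\qquad\lambda_j=\lambda(t_j),\qquad e_j(x)=(2/L)^{K/2}\prod_{i=1}^K\sin\frac{\pi j_ix_i}{L}.$$

These functions are defined on all of $\mathbb{R}^K$, satisfy $k*e_j=\lambda_je_j$, and form an orthonormal basis of $L_2(B)$.

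Write $o=(1,\dots,1)$ and set $\theta_o=\sigma_o=\sqrt n$. For $j\ne o$, let the $\theta_j$ be independent $N(0,\sigma_j^2)$, with $\sigma_j^2=\lambda_j/(4(1-\lambda_j))$. Define

$$\psi=\sum_j\theta_je_j,\qquad\eta=\psi-\sqrt n\,e_o,\qquad\bar\psi=k*\psi,\qquad S=\|\psi\|_B^2=n+\|\eta\|_B^2 .$$

The series converges uniformly almost surely, since $\sum\sigma_j<\infty$. The prior is the law of $f=\psi^21_B/S$.

Each product of sines is an average of $2^K$ exponentials with coefficients of modulus one. Given a symbol $m(s,t)$, expand $\psi\cdot\psi$ in these exponentials and multiply each term $e^{is\cdot x}e^{it\cdot x}$ by $m(s,t)$. Call the result $m[\psi]$. All frequencies that occur have norm at least $|t_o|\ge\pi/L$.

**Lemma 8** *(a) If $|m(s,t)|\le|s||t|e^{0.22(|s|^2+|t|^2)}$ at these frequencies, then $\mathbb{E}|m[\psi](x)|^4\preceq1$.*

*(b) $\mathbb{E}(\bar\psi(x)-\psi(x))^2\preceq1$. If $d(y)$ is the distance from $y\in B$ to the boundary of $B$, then $\mathbb{E}\psi(y)^4\preceq d(y)^4$.*

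*(c) $(\mathbb{E}\|\eta\|_B^8)^{1/4}\preceq L^{K+1}$.*

**Proof.** For $j\ne o$, we have $\sigma_j^2\le C|t_j|^{-2}e^{-0.48|t_j|^2}$. Put $c_j=(2/L)^{K/2}\sigma_j|t_j|e^{0.22|t_j|^2}$. Comparison with an integral gives $\sum_{j\ne o}c_j^2\preceq1$. Also, $c_o^2\preceq1$, because $n=L^{K+2}$ and $L\ge1$.

Write $\theta_j=\sigma_j\epsilon_j$. In $m[\psi](x)$, the coefficient of $\epsilon_j\epsilon_l$ is at most $c_jc_l$ in modulus. All mixed moments of the $\epsilon_j$ are nonnegative. Hence, $\mathbb{E}|m[\psi](x)|^4\le\mathbb{E}(\sum c_j\epsilon_j)^8\preceq1$, which is (a).

Part (b) follows in the same way from $1-\lambda_j\le|t_j|$ and $|e_j(y)|\le(2/L)^{K/2}|t_j|\,d(y)$.

For (c), Minkowski's inequality bounds the left side by $C\sum_{j\ne o}\sigma_j^2$. Use $|t_j|^{-2}\le L^2/j_1^2$ to sum over $j_1$, and the Gaussian factor to sum over the other $K-1$ indices. ■

For $x,y\in B$, let $p_x(y)$ be the sum of $k(x-y^*)$ over the images $y^*$ of $y$ under the group generated by reflections in the faces of $B$. This is a symmetric Markov kernel on $B$, and $k(x-y)\le p_x(y)\preceq1$. If $g$ is a product of two sine series, it is invariant under these reflections, so $\int_Bp_xg=k*g(x)$.

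Let $F(x)=\sum_ip_x(X_i)$ on $B$, and $F=0$ outside $B$. We first replace $n\hat f_n$ by $F$.

**Lemma 9** $\mathbb{E}\|F-n\hat f_n\|^2\preceq L^K$.

**Proof.** For $y\in B$, let $b(x,y)=p_x(y)-k(x-y)$ if $x\in B$, and $b(x,y)=k(x-y)$ otherwise. Then $0\le b\preceq1$ and $\int_Bb(x,y)\,dy\le1$. Moreover,

$$\int b(x,y)\,dx=2\int_{B^c}k(x-y)\,dx\le2Ke^{-d(y)^2/2}.$$

Since $nf\le\psi^2$, independence and Jensen's inequality give

$$\mathbb{E}\Big[\Big(\sum_ib(x,X_i)\Big)^2\Bigm|\theta\Big]\preceq\int_Bb(x,y)\big(\psi(y)^2+\psi(y)^4\big)dy .$$

Integrate over $x$ and apply Lemma 8(b). ■

For $g\in L_2(B)$, possibly depending on $\theta$, define

$$\mathbb{G}(g)=\sum_i\frac{g(X_i)}{\psi(X_i)}-\frac nS\int_Bg\psi .$$

Given $\theta$, this is a centred sum of independent variables, and

$$\mathbb{E}(\mathbb{G}(g)^2\mid\theta)\le\frac nS\|g\|_B^2\le\|g\|^2_B,\qquad\mathbb{G}(\psi)=0. \tag{10}$$

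Fix $x\in B$. Let $a_j=k*(\bar\psi e_j)(x)$, which is the $j$th coefficient of $p_x\bar\psi$ in $L_2(B)$. Put

$$H=2\sum_{j\ne o}(\lambda_j^{-1}-1)\,\theta_ja_j .$$

The next lemma is the reason for the choice of the variances $\sigma_j^2$.

**Lemma 10** *The series $H$ converges in mean square, and $\mathbb{E}(\psi^2(x)-k*\psi^2(x)-H)^2\preceq1$.*

**Proof.** Let $H^+$ be the same series with $j=o$ included. Its symbol is $2\lambda(s+t)\lambda(s)(\lambda(t)^{-1}-1)$. Now,

$$\lambda(s+t)\lambda(s)/\lambda(t)=e^{-|s|^2-s\cdot t}\le e^{0.21(|s|^2+|t|^2)},$$

while $\sigma_j$ decays at least as fast as $e^{-0.24|t_j|^2}$. So the double series converges absolutely in mean square, and its symbol may be symmetrised. Thus, $\psi^2-k*\psi^2-H^+$ has symbol

$$q(s,t)=1-\lambda(s+t)\Big[1+\frac{\lambda(s)}{\lambda(t)}+\frac{\lambda(t)}{\lambda(s)}-\lambda(s)-\lambda(t)\Big].$$

Direct substitution shows that $q(0,t)=q(s,0)=0$. Hence,

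$$q(s,t)=\int_0^1\!\!\int_0^1\partial_u\partial_v\,q(us,vt)\,du\,dv .$$

Up to sign, each term of $q$ is the exponential of a quadratic form in $(s,t)$ that is at most $0.21(|s|^2+|t|^2)$. Differentiating,

$$|q(s,t)|\le C|s||t|(1+|s|^2+|t|^2)\,e^{0.21(|s|^2+|t|^2)}.$$

Lemma 8(a) therefore applies to a constant multiple of $q$.

The symbol of $H^+-H$ is supported on $|t|=|t_o|$. It is at most $|t_o|^2e^{|t_o|^2/2}\preceq|s||t|$, so Lemma 8(a) applies again. ■

**Lemma 11** $\mathbb{E}\|\mathbb{E}(nf\mid X)-F\|^2\preceq L^K$.

**Proof.** The likelihood is $\mathcal L=S^{-n}\prod_i\psi(X_i)^2$, and $\partial\ln\mathcal L/\partial\theta_j=2\mathbb{G}(e_j)$. Fix $j\ne o$, the data and the other coordinates of $\theta$. Then $a_j\mathcal L$ is a rational function of $\theta_j$ without real poles, and its derivative vanishes wherever $\mathcal L$ does. Gaussian integration by parts shows that

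$$Y_j=\frac12\frac{\partial a_j}{\partial\theta_j}-\frac{a_j\theta_j}{2\sigma_j^2}+a_j\mathbb{G}(e_j)$$

satisfies $\mathbb{E}(Y_j\mid X)=0$. Fubini's theorem applies because $Y_j$ is square integrable by (10).

Sum over $j\ne o$. The first terms add up to

$$v(x)=\frac12\sum_{j\ne o}\lambda_j\,k*e_j^2(x),\qquad 0\le v(x)\le(2/L)^K\sum_j\lambda_j\preceq1 .$$

The second terms add up to $-H$. By (10), the third converge in mean square to

$$\mathbb{G}(p_x\bar\psi)-a_o\mathbb{G}(e_o)=\mathbb{G}(p_x\bar\psi)+a_on^{-1/2}\mathbb{G}(\eta).$$

Thus, $Y=\sum_{j\neq o} Y_j$ converges in mean square and $\mathbb{E}(Y\mid X)=0$.

Since $F(x)=(n/S)\,k*\psi^2(x)+\mathbb{G}(p_x\psi)$, we obtain, at the point $x$,

$$nf-F+Y=\big(\psi^2-k*\psi^2-H\big)+v+\mathbb{G}\big(p_x(\bar\psi-\psi)\big)+\Big(\frac nS-1\Big)(\psi^2-k*\psi^2)+\frac{a_o}{\sqrt n}\mathbb{G}(\eta).$$

By the conditional Jensen inequality, it suffices to show that the second moment of each of these five terms, integrated over $x\in B$, is $\preceq L^K$.

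The first two terms have been bounded above. The third has second moment $\preceq1$, by (10), Lemma 8(b) and $\int_Bp_x^2\preceq1$.

In the fourth term, $\psi^2-k*\psi^2$ has symbol $1-\lambda(s+t)\le|s|+|t|\le L|s||t|$. By Lemma 8(a), its fourth moment is $\preceq L^4$. The factor $|n/S-1|\le\|\eta\|_B^2/n$ has fourth moment $\preceq L^{-4}$, by Lemma 8(c). So the product has second moment $\preceq1$.

For the fifth term, the kernel $p$ is a contraction on $L_2(B)$, which gives

$$\int_Ba_o^2\,dx\le\|\bar\psi e_o\|_B^2\le(2/L)^KS .$$

By (10), the integrated second moment is at most $(2/L)^K\mathbb{E}\|\eta\|_B^2\preceq L\le L^K$. ■

**Proof of Theorem 3.** The prior has $\mathbb{E}\|f\|^2<\infty$ by Lemma 8(b). From (9) and Lemmata 9 and 11, $\gamma_{n,K}V\preceq L^K/n^2$. As $V=(4\pi)^{-K/2}/n$, it follows that $\gamma_{n,K}\preceq L^K/n=n^{-2/(K+2)}$. ■

## References

[1] Biroli, G. and M. Mézard (2024) Kernel Density Estimators in Large Dimensions. arXiv:2408.05807.

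[2] Brown, L.D. and R.H. Farrell (1985) All Admissible Linear Estimators of a Multivariate Poisson Mean. Annals of Statistics 13, 282-294.

[3] Cline, D.B.H. (1988) Admissible Kernel Estimators of a Multivariate Density. Annals of Statistics 16, 1421-1427.

[4] Gill, R.D. and B.Y. Levit (1995) Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound. Bernoulli 1, 59-79.

[5] Glad, I.K., N.L. Hjort and N.G. Ushakov (2003) Correction of Density Estimators that Are Not Densities. Scandinavian Journal of Statistics 30, 415-427.

[6] Hjort, N.L. and I.K. Glad (1995) Nonparametric Density Estimation with a Parametric Start. Annals of Statistics 23, 882-904.

[7] Mandelbaum, A. (1984) All Admissible Linear Estimators of the Mean of a Gaussian Distribution on a Hilbert Space. Annals of Statistics 12, 1448-1466.

[8] McCullagh, P. and J. Møller (2006) The Permanental Process. Advances in Applied Probability 38, 873-888.

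[9] Muandet, K., B. Sriperumbudur, K. Fukumizu, A. Gretton and B. Schölkopf (2016) Kernel Mean Shrinkage Estimators. Journal of Machine Learning Research 17(48), 1-41.

[10] Nash, J. (1958) Continuity of Solutions of Parabolic and Elliptic Equations. American Journal of Mathematics 80, 931-954.

[11] Olkin, I. and C. Spiegelman (1987) A Semiparametric Approach to Density Estimation. Journal of the American Statistical Association 82, 858-865.

[12] Rigollet, P. and A.B. Tsybakov (2007) Linear and Convex Aggregation of Density Estimators. Mathematical Methods of Statistics 16, 260-280.

[13] Sancetta, A. (2012) Weak Conditions for Shrinking Multivariate Nonparametric Density Estimators. Version of August 24, 2012.

[14] Watson, G.S. and M.R. Leadbetter (1963) On the Estimation of the Probability Density, I. Annals of Mathematical Statistics 34, 480-491.
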